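\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NSW}{\mathit{NSW}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Maximizing Nash Social Welfare in Half-Integer 2-Value Instances with Exceptional Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indivisible goods are to be divided among agents with weights $w_i$ summing to one. The objective is the \emph{Nash Social Welfare}
\[ \NSW(X)=\prod_i v_i(X_i)^{w_i}. \]
Call an agent \emph{regular} if her valuation is additive with values in $\{0,1\}$ or in $\{1,s_i\}$, where $s_i>1$ is a multiple of $1/2$. We allow agents of total weight $\eta$ to be \emph{exceptional}. Their valuations come from a class $\cC$ of monotone valuations that contains the additive ones and is closed under adding worthless goods. We show that any polynomial-time $\alpha$-approximation for weighted $\NSW$ on $\cC$ yields, for every fixed $\eps>0$, a polynomial-time $(1+\eps)(c\alpha)^\eta$-approximation for these mixed instances. If all $s_i$ are integers, then $c=1$. Otherwise, $c=\sqrt2$ for fractionally subadditive and $c=2\sqrt2$ for subadditive exceptional agents. A converse reduction shows that for integer $s_i$ the approximation threshold of the mixed problem is exactly the $\eta$-th power of the threshold of $\cC$. For additive exceptional agents we obtain the ratio $(1+\eps)1.445^\eta$ in the integer case and $(1+\eps)2.044^\eta$ in the half-integer case, while $1.069^\eta$ is NP-hard for fixed $\eta>0$.
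\end{abstract}

\section{Introduction}

There are $m$ indivisible goods and $n$ agents. Agent $i$ has a rational weight $w_i>0$, where $\sum_i w_i=1$, and a monotone valuation $v_i$ with $v_i(\emptyset)=0$. Values are rational, encoded in binary, and can be queried in polynomial time. We look for a partition $X$ of the goods into bundles $X_1,\ldots,X_n$ that maximizes $\NSW(X)=\prod_i v_i(X_i)^{w_i}$. An allocation is $\alpha$-approximate if its $\NSW$ is at least $1/\alpha$ times the maximum. By a \emph{half-integer} we mean any multiple of $1/2$.

Suppose that all weights are equal and all valuations are additive with values in $\{1,s\}$, for a fixed rational $s>1$. Akrami et al.~\cite{MOR} solved this case in polynomial time for half-integers $s$, and Mehlhorn~\cite{Meh} simplified their proof. For every other $s$ the problem is APX-hard~\cite{AAAI,FVZ}. The exact algorithms need every agent to be of the stated form. If one agent in a hundred is different, one has to resort to a general approximation algorithm, whose guarantee ignores the other ninety-nine. We show that the loss can be confined to the agents that cause it.

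An agent is \emph{regular} if her valuation is additive with values in $\{0,1\}$, or in $\{1,s_i\}$ for a half-integer $s_i>1$. The $s_i$ are part of the input and may differ. A good of value $s_i$ is \emph{heavy} for $i$, and the other goods are \emph{light} for $i$. In a \emph{mixed instance}, there is a set $E$ of \emph{exceptional} agents of total weight $\eta$, and all other agents are regular. The exceptional valuations belong to a class $\cC$. \emph{We assume throughout that $\cC$ contains the additive valuations and is closed under adding goods of marginal value zero, and that $\cA$ is a polynomial-time $\alpha$-approximation algorithm for $\cC$ with arbitrary weights, where $\alpha$ is a constant.} We use $\cA$ as a black box; if it is randomized, our algorithms inherit its success probability. For every fixed $\eps>0$ we obtain the following ratios in polynomial time.
\begin{center}
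\begin{tabular}{llll}
the $s_i$ are & the exceptional valuations are & ratio & \\ \hline
integers & arbitrary members of $\cC$ & $(1+\eps)\,\alpha^\eta$ & Theorem~\ref{thm:int}\\
half-integers & fractionally subadditive (XOS) & $(1+\eps)(\sqrt2\,\alpha)^\eta$ & Theorem~\ref{thm:half}\\
half-integers & subadditive & $(1+\eps)(2\sqrt2\,\alpha)^\eta$ & Theorem~\ref{thm:half}
\end{tabular}
\end{center}
A valuation is XOS if it is a maximum of additive valuations; submodular valuations are XOS.

Let $\alpha^*$ be the infimum of the ratios achievable for $\cC$. By Theorem~\ref{thm:conv}, no ratio below $(\alpha^*)^\eta$ is achievable for mixed instances. So in the integer case their threshold is exactly $(\alpha^*)^\eta$, although $\alpha^*$ is unknown even for additive valuations. We do not know whether the factors $\sqrt2$ and $2\sqrt2$ are needed in the half-integer case.

For additive valuations we can take $\alpha$ arbitrarily close to $e^{1/e}$~\cite{FL}. This gives the ratios $(1+\eps)1.445^\eta$ and $(1+\eps)2.044^\eta$. For submodular valuations a constant $\alpha$ is also available~\cite{FHLZ}. Since ratios below $\sqrt{8/7}$ are NP-hard for additive valuations~\cite{GHM}, the ratio $1.069^\eta$ is NP-hard for mixed instances with fixed $\eta>0$. For both classes, the upper and the lower bound are therefore $1+\Theta(\eta)$.

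The algorithms in~\cite{FL,FHLZ} round the configuration LP. This LP is too weak for our purpose, even when $\eta=0$. Let $s=3/2$ and let six agents of equal weight form two triangles. Each edge is a good that is heavy for its two endpoints, and nine further goods are light for everyone. The LP gives each agent her two heavy goods or three light goods, each to extent $1/2$, and reaches the value $3$. No allocation does: unless a heavy good is wasted, each triangle contains an agent whose value is not an integer.

Our proof has three ingredients. First, an additive agent with a tiny weight and exponentially spread values acts as a vertex in a weighted bipartite matching problem, and $\cA$ loses almost nothing on her. We replace each regular agent by a group of such vertices. This settles the integer case.

Second, a half-integer agent cares about the parity of her number of heavy goods, and such a group cannot express this. We therefore choose the parities beforehand, by a non-bipartite matching computation, and make $\cA$ pay a penalty for deviating from them. If goods have price $\mu$, a penalty of $\mu/8$ suffices, and an exceptional agent either wants a single good or wants $O(w_i/\mu)$ goods. The price cancels and the total loss is $O(\eta)$.

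Third, the matching must be chosen without knowing the bundles of the exceptional agents, and yet the light goods must add up. We compute a slowly changing sequence of matchings, from low prices to high prices, and prove that it passes through a suitable one.

\paragraph{Related Work:} For equal weights, binary valuations~\cite{BKVb} and submodular valuations with marginal values $1$ and $s$, $s$ an integer~\cite{CVZ}, admit exact polynomial-time algorithms. The factor $e^{1/e}$ for additive valuations and equal weights is due to Barman, Krishnamurthy, and Vaish~\cite{BKVa}; Viswanathan~\cite{Vis} recently improved on it. We are not aware of an earlier guarantee for mixed instances that tends to one with $\eta$. We borrow alternating walks and the global accounting of light goods from~\cite{MOR,Meh}. Matching agents to single goods with logarithmic edge weights is standard, see~\cite{GKK}. Pricing a budget constraint and then interpolating between two matchings follows Berger et al.~\cite{BBGS}. The enumeration in Lemma~\ref{lem:solve} follows Chekuri and Khanna~\cite{CK}.

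\section{The Algorithm}

Let $A^*$ be an optimal allocation. We may assume $m\ge2$ and $\NSW(A^*)>0$, and hence $m\ge n$. We write $\opt=\ln\NSW(A^*)$. Let $\eps$ be a sufficiently small positive rational. The $O$-notation hides only absolute constants, so we can afford to lose $O(\eps)$ in $\ln\NSW$.\footnote{We treat logarithms as exact. They are used only for profits and weights and for choosing maximizers. Evaluating them with a sufficiently small inverse polynomial error changes the estimates by $O(\eps)$.} The algorithm has three steps.
\begin{enumerate}
\item For each regular agent with values in $\{1,s_i\}$ and $w_i>\eps$, guess the numbers of heavy and light goods in $A_i^*$. There are $m^{O(1/\eps)}$ possibilities.
\item Construct a polynomially long list of \emph{models}. A model replaces the regular agents by vertices of a matching problem.
\item Use $\cA$ to obtain allocations from each model. Return the best allocation found.
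\end{enumerate}
To guess means to try all possibilities and to discard the runs that fail. We analyze the run with the correct guesses.

\subsection{Models}

A \emph{slot} $\sigma$ can hold one good $g$ from a set of \emph{admissible} goods, and then earns a profit $p_{\sigma g}$. A \emph{mandatory} slot must be filled. An \emph{optional} slot may stay empty, and then incurs a non-negative \emph{charge}, to be paid in light goods. A \emph{gadget} consists of some slots and a constant. Its profit is the constant plus the profits of its filled slots.

Two kinds of regular agents have \emph{fixed} gadgets, which are the same in all models and have no charges.
\begin{itemize}
\item An agent with values in $\{0,1\}$ has $m$ slots that admit her goods of value one. Slot $1$ is mandatory with profit zero, and slot $k\ge2$ is optional with profit $w_i\ln(k/(k-1))$. The constant is zero.
\item An agent for whom we guessed $h$ heavy and $l$ light goods has $h$ mandatory slots that admit her heavy goods and $l$ mandatory slots that admit all goods. Their profits are zero and the constant is $w_i\ln(s_ih+l)$.
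\end{itemize}
If a fixed gadget holds the set $S$, its profit is at most $w_i\ln v_i(S)$. It can attain the profit $w_i\ln v_i(A^*_i)$ with goods from $A^*_i$.

We call the remaining regular agents \emph{flexible}. They have values in $\{1,s_i\}$ and weight at most $\eps$. We drop the index $i$ when we discuss one of them. For integers $h,l\ge0$ with $h+l\ge1$, let $U(h,l)=w\ln(sh+l)$, and extend $U$ to real $l$ by linear interpolation. If $l$ is an odd multiple of $1/2$ and $u=sh+l$, then $U(h,l)=w\ln u-\delta(u)$, where
\[ \delta(u)=\frac w2\ln\frac{u^2}{u^2-1/4}. \]

The gadget of a flexible agent has three parameters: a half-integer \emph{level} $T\in[1,m+1]$, an \emph{anchor} $z\in\{0,\ldots,m\}$, and a \emph{penalty} $\beta\ge0$. Let
\[ r(h)=\max(T-sh,0)\qquad\text{and}\qquad \pi(h)=w\ln\max(T,sh)-\beta|h-z|. \]
There are $m$ optional slots that admit the heavy goods of the agent. Slot $k$ has profit $\pi(k)-\pi(k-1)$ and charge $r(k-1)-r(k)$. The constant is $\pi(0)$. Note that $r(m)=0$. So if exactly the first $h$ slots are filled, the profit is $\pi(h)$ and the total charge is $r(h)$.

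We cannot force $\cA$ to fill the slots in order. We call the gadget \emph{sound} if for every set $K$ of filled slots its profit is at most $U(|K|,l)$, where $l$ is the total charge of the empty slots.

\begin{lemma}\label{lem:sound}
The gadget is sound if $s$ and $T$ are integers. It is also sound if $r(z)$ is an integer and $\delta(u)\le\beta$ for all $u\ge\max(T,3/2)$.
\end{lemma}
\begin{proof}
Let $y_k=\max(T,sk)$. The charge of slot $k$ is $s-(y_k-y_{k-1})$, and all charges add up to $T$. Hence
\[ u:=s|K|+l=T+\sum_{k\in K}(y_k-y_{k-1}). \]
Add the terms in order of increasing $k$. Before term $k$ is added, the partial sum is at most $y_{k-1}$. So the term increases it by a factor of at least $y_k/y_{k-1}$. The penalty terms in the profit add up to $-\beta|K\oplus\{1,\ldots,z\}|$. Thus the profit is at most $w\ln u-\beta|K\oplus\{1,\ldots,z\}|$.

If $l$ is an integer, we are done. This covers the first claim. In the second claim, a non-integral $l$ implies $K\ne\{1,\ldots,z\}$ and $u\ge\max(T,3/2)$. So the profit is at most $w\ln u-\delta(u)=U(|K|,l)$.
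\end{proof}

A \emph{model} consists of the fixed gadgets and a sound gadget for each flexible agent. A \emph{solution} gives disjoint bundles $Y_i$ to the exceptional agents and places some of the other goods into slots, filling all mandatory ones. Its \emph{profit} $P$ is $\sum_{i\in E}w_i\ln v_i(Y_i)$ plus the profits of the gadgets. Its \emph{overdraft} $B$ is the total charge of the empty slots minus the number of unused goods. The solution is \emph{feasible} if $B\le0$.

\section{Solving a Model and the Integer Case}

\begin{lemma}\label{lem:solve}
Suppose that a given model has a feasible solution of profit $P$. With $m^{O(1/\eps^2)}$ calls of $\cA$ and polynomial work per call, we can compute an allocation with $\ln\NSW\ge P-\eta\ln\alpha-O(\eps)$.
\end{lemma}
\begin{proof}
Fix such a solution $Y$. We first express the constraint on the charges by dummy goods. The charges are half-integers in $[0,m+1]$. We divide the optional slots into four \emph{small} classes, with charges $0$, $1/2$, $1$, and $3/2$, and $R=O(\log m/\eps)$ \emph{large} classes. Large class $t$ has charges in $[b_t,(1+\eps)b_t)$, where $b_t=2(1+\eps)^{t-1}$.

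We guess the number $L$ of unused goods in $Y$, the number of empty slots in each small class, and the total charge $\Lambda$ of the empty slots in the large classes. Let $n_t$ be the number of empty slots in large class $t$. We also guess $q_t=\lceil n_tb_tR/(\eps\Lambda)\rceil$ for all $t$; if $\Lambda=0$, let $q_t=0$. Since $\sum_tq_t\le R/\eps+R$, there are at most $2^{R/\eps+2R}=m^{O(1/\eps^2)}$ such vectors.

For each small class we create as many dummy goods as it has empty slots in $Y$. For large class $t$ we create $\lfloor q_t\eps\Lambda/(Rb_t)\rfloor\ge n_t$ dummy goods. A dummy good is admissible, with profit zero, for the slots of its class, and is worthless to the exceptional agents. We also add $L$ \emph{reserve} slots that admit all original goods with profit zero. Then $Y$ extends to a solution of profit $P$ in which every slot is filled.

Let $N$ and $m'$ be the numbers of slots and goods at this point. Choose a rational $\theta$ with $\eps/2\le N\theta\ln(2\alpha m')\le\eps$. We turn each slot $\sigma$ into an additive agent of weight $\theta$, with
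\[ v_\sigma(g)=2^{\lfloor p_{\sigma g}/(\theta\ln2)\rfloor} \]
for admissible $g$ and $v_\sigma(g)=0$ otherwise. These values have polynomially many bits, and $p_{\sigma g}-\theta\ln2\le\theta\ln v_\sigma(g)\le p_{\sigma g}$ for admissible $g$. We run $\cA$ on the slot agents and the exceptional agents, after dividing the weights by their sum $\eta+N\theta$. Let $P_0$ be the sum of the gadget constants. The output $X$ satisfies
\[ P_0+\sum_{i\in E}w_i\ln v_i(X_i)+\theta\sum_\sigma\ln v_\sigma(X_\sigma)\ \ge\ P-N\theta\ln2-(\eta+N\theta)\ln\alpha. \]
In particular, every slot agent has an admissible good. She keeps only her best good, whose profit is at least $\theta\ln v_\sigma(X_\sigma)-\theta\ln m'$. We then delete the dummy goods and the reserve slots. The result is a solution of the model with profit at least $P-\eta\ln\alpha-\eps$ and at least $L$ unused goods.

Let $h_i$ and $l_i$ be the number of filled slots and the total charge of flexible agent $i$. By soundness, the profit of her gadget is at most $U_i(h_i,l_i)$. The small charges add up to no more than in $Y$. The large charges add up to at most $(1+\eps)\sum_tq_t\eps\Lambda/R\le(1+\eps)^2\Lambda$. We divide all large charges by $(1+\eps)^2$ and obtain numbers $l_i'$ with $\sum_il_i'\le L$. If $l_i'<l_i$, then $l'_i\ge1$, and the slope of $U_i(h_i,\cdot)$ beyond $l'_i$ is at most $w_i/\lfloor l'_i\rfloor\le2w_i/l'_i$. Hence $U_i(h_i,l_i')\ge U_i(h_i,l_i)-O(\eps w_i)$.

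Finally, we round the $l'_i$ to adjacent integers, rounding up those of largest slope as long as the sum stays at most $L$. Since $U_i(h_i,\cdot)$ is linear between integers, this does not decrease $\sum_iU_i(h_i,l'_i)$. Every regular agent receives the goods in her slots, and flexible agent $i$ also receives $l_i'$ unused goods, each worth at least one to her. The remaining goods are allocated arbitrarily.
\end{proof}

It remains to find a model with a good feasible solution. In the integer case, greedy filling suffices.

\begin{lemma}\label{lem:int}
If all $s_i$ are integers, we can compute in polynomial time a list of models one of which has a feasible solution of profit at least $\opt-\eps$.
\end{lemma}
\begin{proof}
We use penalty zero and integer levels, starting with $T_i=1$ for all flexible agents. As long as $\mu=\max_iw_i\ln(1+1/T_i)$ is at least $\eps/m$, we increase the level of an agent attaining the maximum by one. The levels stay at most $m+1$. By Lemma~\ref{lem:sound}, each level vector defines a model. At all times, $T_i$ maximizes $w_i\ln u-\mu u$ over the positive integers. Hence $r_i(h)$ maximizes $U_i(h,l)-\mu l$ over $l$.

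Let flexible agent $i$ own $h_i^*$ heavy and $l_i^*$ light goods in $A^*$, and let $L=\sum_il_i^*$. The sum $L'=\sum_ir_i(h^*_i)$ is initially at most $L$ and grows by zero or one in each step. Take the last model with $L'\le L$. Then $L'=L$ or $\mu<\eps/m$, and therefore
\[ \sum_iU_i(h_i^*,r_i(h_i^*))\ge\sum_iU_i(h_i^*,l_i^*)-\mu(L-L')\ge\sum_iU_i(h_i^*,l_i^*)-\eps. \]
We put the heavy goods of each flexible agent into her first slots, and serve the fixed gadgets and the exceptional agents as in $A^*$. This is the desired solution.
\end{proof}

\begin{theorem}\label{thm:int}
For every fixed $\eps>0$, mixed instances in which all $s_i$ are integers can be approximated within $(1+\eps)\alpha^\eta$ in polynomial time.
\end{theorem}
\begin{proof} Combine Lemmas~\ref{lem:solve} and~\ref{lem:int} and rescale $\eps$. \end{proof}

\begin{theorem}\label{thm:conv}
Fix a half-integer $s>1$ and a rational $\eta\in(0,1)$. Suppose that mixed instances with exceptional weight $\eta$, in which all regular agents have values in $\{1,s\}$, can be approximated within $\rho$ in polynomial time. Then, for every fixed $\eps>0$, weighted $\NSW$ on $\cC$ can be approximated within $(1+\eps)\rho^{1/\eta}$ in polynomial time.
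\end{theorem}
\begin{proof}
Take an instance over $\cC$ with optimum $V$ and multiply its weights by $\eta$. Add an agent of weight $1-\eta$ and $N$ goods that are worthless to the old agents. The new agent values the new goods at $s$ and the old goods at $1$. The new optimum is at least $V^\eta(sN)^{1-\eta}$, and the value of the new agent never exceeds $sN+m$. So in a $\rho$-approximate allocation, the bundles of the old agents have $\NSW$ at least $V/(\rho(1+m/N))^{1/\eta}$ with respect to the old weights. A suitable $N=O(m/(\eps\eta))$ gives the claim.
\end{proof}

\section{Prices, Centers, and the Half-Integer Case}

From now on, the exceptional valuations are subadditive. Let $\kappa=1$ if they are all XOS, and $\kappa=2$ otherwise. \emph{Our goal is a model with a feasible solution of profit $Z-O(\eps)$, where $Z=\opt-\eta\ln(\kappa\sqrt2)$.}

\subsection{A Flexible Agent at a Given Price}

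Fix a price $\mu\ge\eps/m$ and let $\beta=\min(\mu,\eps)/8$. For a flexible agent, let
\[ f(h)=\max\{\,w\ln(sh+l)-\mu l\;:\; l\ge0 \text{ an integer},\ h+l\ge1\,\}. \]
Define $\hat f(h)$ in the same way with $l$ ranging over the half-integers, and let $d(h)=\hat f(h)-f(h)$. Let $\phi(u)=w\ln u-\mu u$, and let $\hat T$ be the smallest maximizer of $\phi$ among the half-integers $u\ge1$. Then
\begin{equation}\label{eq:hat} \hat f(h)=\mu sh+\phi(\max(\hat T,sh)). \end{equation}
For an anchor $z$, let $l_z$ be the smallest maximizer in the definition of $f(z)$, and let $u_z=sz+l_z$. We put $T=u_z$ if $l_z>0$, and $T=\min(u_z,\hat T)$ if $l_z=0$. We write $\Gamma(\mu,z)$ for the gadget with level $T$, anchor $z$, and penalty $\beta$.

Since $\phi$ decreases beyond $w/\mu$, the numbers $l_z$, $\hat T$, and $T$ are at most $\eps/\mu+1\le m+1$, and $T=1$ if $\mu>\eps$. In particular, $f(h)$ and $\hat f(h)$ are $(m+1)$-Lipschitz as functions of $\mu$.

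\begin{lemma}\label{lem:price}
The function $\hat f$ is concave and $0\le d(h)\le\beta$. The gadget $\Gamma(\mu,z)$ is sound and satisfies
\begin{equation}\label{eq:psi} \pi(h)-\mu r(h)\ \ge\ \psi(h):=\hat f(h)-d(z)-\beta|h-z| \qquad\text{for all $h$.}\end{equation}
\end{lemma}
\begin{proof}
On the half-integers, $\phi(\max(\hat T,u))$ is constant up to $\hat T$, and non-increasing and concave from there on. So $\hat f$ is concave by~(\ref{eq:hat}).

Let $u\ge3/2$ and $\phi(u+1)\le\phi(u)$. Then $\mu\ge w\ln(1+1/u)\ge2w/(2u+1)$. Together with $w\le\eps$, this gives
\begin{equation}\label{eq:delta} \delta(u)\le\frac{w}{2(2u-1)(2u+1)}\le\frac{w}{4(2u+1)}\le\beta. \end{equation}
The maximum in $\hat f(h)$ is attained at $l=\max(\hat T-sh,0)$. If $l$ is an integer, $d(h)=0$. Otherwise $\hat T\ge3/2$, and the two choices $l\pm1/2$ lose $\delta(\hat T)\le\beta$ on average. Thus $d(h)\le\beta$.

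The inequality $\phi(u+1)\le\phi(u)$ holds for $u=u_z$ and for $u=\hat T$, and hence for all $u\ge T$. Also $r(z)=l_z$ is an integer. So the gadget is sound by~(\ref{eq:delta}) and Lemma~\ref{lem:sound}.

Inequality~(\ref{eq:psi}) says that $\phi(\max(\hat T,sh))-\phi(\max(T,sh))\le d(z)$. This is clear if $T=\hat T$. Otherwise $sz<\hat T$ and $T=u_z$, so that $d(z)=\phi(\hat T)-\phi(T)$. If $sh\ge\max(T,\hat T)$, the left side is zero. If not, $\max(T,sh)$ lies between $T$ and $\hat T$, and its $\phi$-value is at least $\phi(T)$.
\end{proof}

\subsection{Centers and Their Models}

We use a bipartite graph with the goods on one side. The \emph{nodes} on the other side are the flexible agents, the slots of the fixed gadgets, and the exceptional agents. They are adjacent to their heavy goods, their admissible goods, and all goods, respectively. A \emph{placement} $X$ is a set of edges in which goods and slots have degree at most one and mandatory slots have degree one. We write $h_i(X)$ for the degree of a flexible agent, $X_i$ for the bundle of an exceptional agent, and $p(X)$ for the profit of the fixed gadgets. A placement yields a solution of any model: we fill the first $h_i(X)$ slots of each flexible agent. Its overdraft is
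\begin{equation}\label{eq:B} B=|X|+\sum_i r_i(h_i(X))-m. \end{equation}
Here and below, sums without a stated range are over the flexible agents.

For placements $X$ and $Y$, we decompose $X\oplus Y$ as in~\cite{Meh}. At every good and every node, we pair $X$-edges with $Y$-edges until one kind is used up. Following the pairs gives alternating trails, open or closed, which we call \emph{pieces}. The number of ends of pieces at a node is the absolute difference of its degrees in $X$ and $Y$. If $F$ is a union of pieces, then $X\oplus F$ and $Y\oplus F$ are placements, and together they use each edge as often as $X$ and $Y$ do. If $F$ has $a$ ends at a node, each of the two degrees of the node moves by $a$ in the direction of the other. A single piece raises the degree of at most one node and lowers the degree of at most one node, each by one.

For $D\subseteq E$, a \emph{$D$-placement} gives each agent in $D$ exactly one good, which has positive value for her, and gives nothing to the agents in $E\setminus D$. Its \emph{weight} at price $\mu$ is
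\[ W(X)=p(X)+\sum_{i\in D}w_i\ln v_i(X_i)+\sum_if_i(h_i(X))+\mu(m-|X|). \]

We go through a sequence of \emph{stages} $(\mu,D)$. In the first, $\mu=\eps/m$ and $D=\{i\in E:w_i\le\mu\}$. If some $i\in E\setminus D$ has $w_i\le\mu$, the next stage adds one such agent to $D$. Otherwise, the next stage increases $\mu$ by $\tau=\eps/(4m^2)$. We stop when $\mu>2\Delta+3$, where $\Delta$ is an upper bound on $|\ln v_i(S)|$ for all agents and all bundles of positive value. By subadditivity, a polynomially bounded $\Delta$ can be read off the values of the single goods. So the number of stages is polynomial.

A \emph{center} $C=(\mu,D,X)$ is a stage together with a $D$-placement whose weight is within $2\eps$ of the maximum. Its model $M(C)$ uses the gadgets $\Gamma_i(\mu,h_i(X))$. A \emph{chain} is a sequence of centers $C_0,\ldots,C_J$ such that
\begin{itemize}
\item $C_0$ is in the first stage, $C_J$ is in the last stage, and $C_{j+1}$ is in the same stage as $C_j$ or in the next one, and
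\item consecutive placements $X$ and $X'$ satisfy $\sum_i|h_i(X)-h_i(X')|\le2$.
\end{itemize}
We compute a chain in Section~\ref{sec:alg}. \emph{Our list consists of the models $M(C_j)$ and of the models that arise when $M(C_j)$ is changed into $M(C_{j+1})$ one gadget at a time, in a fixed order.}

\subsection{One of the Models Has a Good Feasible Solution}

The constructions in this subsection depend on $A^*$ and belong to the analysis only. We first shrink the bundles of the exceptional agents as the price rises.

\begin{lemma}\label{lem:prune}
For each $i\in E$ and each price $\mu$ of a stage there is a non-empty set $S_i\subseteq A_i^*$ such that
\begin{enumerate}
\item[(a)] $w_i\ln v_i(S_i)-\mu|S_i|\ge w_i\ln v_i(A_i^*)-\mu|A_i^*|-w_i\ln\kappa$,
\item[(b)] $|S_i|=1$ if $w_i\le\mu$, and $\mu|S_i|\le(2\ln2)w_i$ if $i\notin D$ for some stage $(\mu,D)$, and
\item[(c)] the sets for consecutive prices are equal or differ by the removal of one good.
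\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=|A_i^*|$. We order $A^*_i$ such that, for every $k$, the first $k$ goods have value at least $kv_i(A_i^*)/(\kappa a)$. For an XOS valuation, we sort decreasingly by an additive valuation that attains the maximum at $A_i^*$. For a subadditive valuation, repeated halving gives nested sets of size $\lceil a/2^j\rceil$ and value at least $2^{-j}v_i(A_i^*)$, and we make them prefixes of the order. The smallest $j$ with $\lceil a/2^j\rceil\le k$ satisfies $2^{-j}\ge k/(2a)$, as needed.

Let $S_i$ consist of the first $k$ goods, where $k\le a$ is maximal such that $k=1$ or $w_i\ln(k/(k-1))\ge\mu$. Then $w_i\ln k-\mu k\ge w_i\ln a-\mu a$, which gives (a). If $w_i\le\mu$, then $k=1$.

The function $k\ln(k/(k-1))$ is decreasing. So $\mu k\le(2\ln2)w_i$ if $k\ge2$. It also follows that consecutive thresholds $w_i\ln(k/(k-1))$ differ by a factor of at least $1+1/m$. Consecutive prices differ by a factor of at most $1+1/(4m)$. This proves (c). It also shows that $i\notin D$ implies $\mu\le(1+1/(4m))w_i$, which completes (b).
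\end{proof}

For a center $C=(\mu,D,X)$ and a placement $Y$, let
\[ \Phi_C(Y)=p(Y)+\sum_{i\in E}w_i\ln v_i(Y_i)+\sum_i\psi_i(h_i(Y))+\mu(m-|Y|), \]
where $\psi_i$ is the concave function in~(\ref{eq:psi}) for the anchor $h_i(X)$. By~(\ref{eq:psi}) and~(\ref{eq:B}), the profit and the overdraft of $Y$ in the model $M(C)$ satisfy
\begin{equation}\label{eq:Phi} P-\mu B\ge\Phi_C(Y). \end{equation}
The next lemma says that every center can make room for the exceptional agents at little cost.

\begin{lemma}\label{lem:room}
For every center $C=(\mu,D,X)$ there is a placement $Y$ with $|Y_i|=1$ for $i\in D$, $Y_i=S_i$ for $i\in E\setminus D$, and $\Phi_C(Y)\ge Z-2\eps$.
\end{lemma}
\begin{proof}
Let $S=\bigcup_{i\in E\setminus D}S_i$ and $Q=\sum_{i\in E\setminus D}(w_i\ln v_i(S_i)-\mu|S_i|)$. We derive a $D$-placement $X^*$ from $A^*$. The fixed gadgets are served as in $A^*$, the flexible agents keep their heavy goods, and each $i\in D$ keeps the single good in $S_i$. Then $X^*$ uses no good of $S$. If flexible agent $i$ has $l^*_i$ light goods in $A^*$, then $f_i(h_i(X^*))\ge w_i\ln v_i(A_i^*)-\mu l_i^*$. Since $A^*$ uses only $m$ goods, Lemma~\ref{lem:prune}(a) gives
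\[ W(X^*)+Q\ge\opt-\eta\ln\kappa. \]

Every good of $S$ that is used by $X$ is an end of a piece of $X\oplus X^*$. Let $F$ be the union of these pieces. It has at most $|S|$ ends at nodes. Both $X'=X\oplus F$ and $X''=X^*\oplus F$ are $D$-placements, and $X'$ uses no good of $S$.

Write $d(X)=\sum_id_i(h_i(X))$ and $\hat W=W+d$; so $\hat W$ is the weight with $\hat f_i$ in place of $f_i$. The $\hat f_i$ are concave, and all other terms of $\hat W$ are constant or linear in the edges. Hence
\[ \hat W(X')+\hat W(X'')\ge\hat W(X)+\hat W(X^*). \]
Since $C$ is a center, $W(X'')\le W(X)+2\eps$. At most $|S|$ agents have different degrees in $X''$ and $X^*$, so $d(X'')\le d(X^*)+\beta|S|$ by Lemma~\ref{lem:price}. Combining the three inequalities, we obtain
\[ \hat W(X')-d(X)\ge W(X^*)-\beta|S|-2\eps. \]
Let $Y$ be $X'$ together with the bundles $S_i$ for $i\in E\setminus D$. We have $\sum_i|h_i(Y)-h_i(X)|\le|S|$, and therefore
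\[ \Phi_C(Y)\ge\hat W(X')+Q-d(X)-\beta|S|\ge\opt-\eta\ln\kappa-2\beta|S|-2\eps. \]
Finally, $2\beta|S|\le\mu|S|/4\le\eta\ln\sqrt2$ by Lemma~\ref{lem:prune}(b).
\end{proof}

Lemma~\ref{lem:room} does not control the overdraft. A positive overdraft makes $Y$ infeasible, and a very negative one makes~(\ref{eq:Phi}) useless. This is where the chain is needed.

\begin{lemma}\label{lem:cross}
Some model in the list has a feasible solution of profit at least $Z-O(\eps)$.
\end{lemma}
\begin{proof}
Let $\mu_j$ be the price of $C_j$, and let $Y_j$ be the placement for $C_j$ from Lemma~\ref{lem:room}. We construct a sequence of pairs of a model and a placement, each with an associated price $\mu$, such that every pair satisfies
\begin{equation}\label{eq:inv} P-\mu B\ge Z-O(\eps). \end{equation}
The first pair is $(M(C_0),Y_0)$ with price $\mu_0$. We get from $(M(C_j),Y_j)$ to $(M(C_{j+1}),Y_{j+1})$ in two phases, and associate the price $\mu_{j+1}$ with all new pairs.

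In the first phase, we keep $Y_j$ and change the gadgets one at a time. The prices differ by at most $\tau$. This affects each $\psi_i$, each $\mu r_i$, and $\mu(m-|Y_j|)$ by $O(\tau m)$, which is $O(\eps)$ in total. The anchors move by at most two units altogether, and each unit affects one $\psi_i$ by at most $2\beta$. So~(\ref{eq:inv}) follows from~(\ref{eq:psi}), applied to each gadget, and $\Phi_{C_j}(Y_j)\ge Z-2\eps$. For the same reason, $\Phi(Y_j)\ge Z-O(\eps)$, where $\Phi=\Phi_{C_{j+1}}$.

In the second phase, we keep the model and apply the pieces of $Y_j\oplus Y_{j+1}$ one at a time. By Lemma~\ref{lem:prune}(b) and (c), an exceptional agent either holds a single good in both placements, or has at most one edge in $Y_j\oplus Y_{j+1}$. So at most one piece affects her term in $\Phi$. Replace each $\psi_i$ by its chord between $h_i(Y_j)$ and $h_i(Y_{j+1})$. This gives a lower bound on $\Phi$ that is exact at $Y_j$ and $Y_{j+1}$, and each piece changes this bound by a fixed amount. We apply the pieces that increase it first. Then $\Phi$ never falls below $\min(\Phi(Y_j),\Phi(Y_{j+1}))$, and~(\ref{eq:inv}) follows from~(\ref{eq:Phi}).

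We next bound the change of $B$ in a step that leads to a pair with price $\mu$. The step changes $|Y|$ by at most one and changes at most two of the terms $r_i$ in~(\ref{eq:B}). If $\mu\le2\eps$, all levels are $O(\eps/\mu)$, and hence $B$ changes by $O(\eps/\mu)$. If $\mu>2\eps$, all levels are one before and after the step. Then $B+m$ is the sum of the node degrees, with $\max(h_i,1)$ in place of $h_i$ for the flexible agents. So $B$ is an integer and changes by at most one.

The last pair has all levels equal to one, and hence $P\le\Delta$. Since $Z\ge-\Delta-2$, inequality~(\ref{eq:inv}) gives $\mu B\le2\Delta+2+O(\eps)<\mu$. Thus $B\le0$ for the last pair. Consider the first pair with $B\le0$. If it starts the sequence, then $\mu|B|\le\mu_0m=\eps$. Otherwise the previous paragraph shows that $\mu|B|=O(\eps)$ or $B=0$. In all cases $P\ge Z-O(\eps)$ by~(\ref{eq:inv}).
\end{proof}

\begin{theorem}\label{thm:half}
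For every fixed $\eps>0$, mixed instances can be approximated in polynomial time within $(1+\eps)(\sqrt2\,\alpha)^\eta$ if the exceptional valuations are XOS, and within $(1+\eps)(2\sqrt2\,\alpha)^\eta$ if they are subadditive.
\end{theorem}
\begin{proof}
We compute a chain by Lemma~\ref{lem:chain} below and apply Lemma~\ref{lem:solve} to every model in the list. By Lemma~\ref{lem:cross}, the best allocation found has $\ln\NSW\ge\opt-\eta\ln(\kappa\sqrt2\,\alpha)-O(\eps)$. Now rescale $\eps$.
\end{proof}

\section{The Algorithmics of Finding the Centers}\label{sec:alg}

The functions $f_i$ need not be concave. However, two heavy goods are worth a whole number of light goods, and this gives concavity in steps of two.

\begin{lemma}\label{lem:two}
For every flexible agent and every price, $f(h+2)-f(h)$ is non-increasing in $h$.
\end{lemma}
\begin{proof}
We show $f(h)+f(h+3)\le f(h+1)+f(h+2)$. Let $l$ and $l'$ be maximizers for $h$ and $h+3$, and describe a bundle by its numbers of heavy and light goods. If $l\ge2s$, the bundles $(h+2,l-2s)$ and $(h+1,l'+2s)$ have the same values as $(h,l)$ and $(h+3,l')$. If $l<2s$, we take $(h+2,0)$ and $(h+1,l+l')$. The sum of the two values is unchanged, and $s(h+2)$ lies between the old values. So the product does not decrease. In both cases the total number of light goods stays the same.
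\end{proof}

\begin{lemma}\label{lem:match}
For every stage, a $D$-placement of maximum weight can be computed in polynomial time.
\end{lemma}
\begin{proof}
We split vertices in the manner of Tutte~\cite{Tut}. There is one vertex for each good, each slot of a fixed gadget, and each agent in $D$. Their edges have weight $p_{\sigma g}-\mu$ and $w_i\ln v_i(\{g\})-\mu$, respectively; goods of value zero are omitted for the agents in $D$. A flexible agent has copies $1,\ldots,m$, each joined to her heavy goods by edges of weight $-\mu$. For $0\le k\le m-2$, copies $k+1$ and $k+2$ are joined by an edge of weight $f(k)-f(k+2)$. Copy $m$ is also joined to a private vertex by an edge of weight $f(m-1)-f(m)$. We compute a matching of maximum weight among those that cover all copies, all mandatory slots, and all agents in $D$~\cite{Edm}.

Suppose that $h$ copies of an agent are matched to goods. The other copies are covered by $\lfloor(m-h)/2\rfloor$ edges of the path, and by the private edge if and only if $m-h$ is odd. By Lemma~\ref{lem:two}, the weights are non-decreasing along the path. So it is best to match the first $h$ copies to the goods. The weights of the remaining edges then telescope to $f(h)-f(m)$. Thus the best matching that represents a $D$-placement $X$ has weight $W(X)$ up to an additive constant.
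\end{proof}

\begin{lemma}\label{lem:chain}
A chain can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $X$ and $X'$ be placements of maximum weight for two consecutive stages. We connect them by centers. At each flexible agent, we pair up the ends of the pieces of $X\oplus X'$, leaving at most one end unpaired. This joins the pieces into open and closed \emph{walks}, as in~\cite{MOR,Meh}. We list the pieces walk by walk, each walk in its natural order. A prefix $F$ of the list separates at most two pairs of ends: one at its last piece and, if the current walk is closed, one at the start of this walk.

Consider a flexible agent with degrees $h\le h'$ in the two placements, and suppose that $F$ has $a$ ends at her. Her degrees in $X\oplus F$ and $X'\oplus F$ are $h+a$ and $h'-a$, in some order. If $a$ is even, summing the inequalities of Lemma~\ref{lem:two} gives $f(h+a)-f(h)\ge f(h')-f(h'-a)$, that is,
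\[ f(h+a)+f(h'-a)\ge f(h)+f(h'). \]
By symmetry, this also holds if $h'-h-a$ is even. If both numbers are odd, all ends at the agent are paired and $F$ separates one of her pairs. This happens for at most two agents. For them the inequality fails by at most $2\beta$, since $\hat f$ is concave and $\hat f-\beta\le f\le\hat f$. At the price of the later stage, we therefore have
\begin{equation}\label{eq:walk} W(X\oplus F)+W(X'\oplus F)\ge W(X)+W(X')-\eps/2. \end{equation}

Suppose that the stages differ in the price. The change of price affects every weight by at most $\tau(n(m+1)+m)\le\eps/2$. So $W(X)\ge W(X')-\eps$. Since $W(X'\oplus F)\le W(X')$, inequality~(\ref{eq:walk}) shows that $X\oplus F$ is a center for the later stage.

Suppose that the later stage adds $i$ to $D$. Exactly one piece has an end at $i$. So one of $X\oplus F$ and $X'\oplus F$ is a $D$-placement and the other is a $(D\cup\{i\})$-placement. Inequality~(\ref{eq:walk}) holds with each placement evaluated in its own stage. Since $X$ and $X'$ are optimal, both new placements are within $\eps/2$ of the maximum for their stage. As $F$ grows, the stage of $X\oplus F$ changes once.

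Each piece changes $\sum_i|h_i(X\oplus F)-h_i(X)|$ by at most two, and all degrees move monotonically. Hence the placements $X\oplus F$, taken over all prefixes and all pairs of consecutive stages, form a chain of polynomial length.
\end{proof}

\end{document}
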